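\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}.}

\begin{document}

\begin{center}
\textbf{\Large The iterated bootstrap with growing dimension and many samples: sharp thresholds in the smooth function model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{Abstract}
\end{center}
In fixed dimension, each iteration of the bootstrap improves accuracy by a power of the sample size $n$. We study what iteration achieves when the dimension $d$ and the number of samples $k$ grow with $n$. The populations are arbitrary sub-Gaussian distributions, and the parameter is a nondegenerate smooth function with sufficiently many derivatives bounded in operator norm. Iteration is by additive correction, with Efron's resampling at every level. We show that each level reduces the order of the systematic error by a factor $d/n$. For Wald statistics with of order $d$ degrees of freedom per sample, including those of Hotelling and James, $r$ levels give asymptotically correct coverage if $kd^{2r+3}=o(n^{2r+2})$. For a real function of one mean vector and covariance matrix the condition is $d^{2r+2}=o(n^{2r+1})$. When $d\le n^{1-\delta}$ and $k$ grows at most polynomially, neither condition can be weakened for any $r$, and in the real-valued case sufficiently many bias corrections attain the minimax rate of estimation.

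\section{Introduction}

The higher-order theory of the bootstrap rests on Theorem 5.1 of Hall (1992). Wood (2025) extends that theorem to $q$-dimensional statistics computed from $k$ samples of $d$-vectors. His purpose is to justify coverage errors of order $n^{-2}$ for asymptotically $\chi^2$ statistics, such as those of Fisher et al. (1996). Iterating the bootstrap gains further powers of $n$ (Hall, 1986; Beran, 1987; Hall and Martin, 1988). In all of this work $k$, $q$ and $d$ are fixed, and their effect is hidden in the constants. The theory therefore does not say how large a multivariate problem the bootstrap can handle, or whether iteration allows a larger one.

We answer both questions for the additive form of iteration. Suppose that the populations are sub-Gaussian and that the parameter is sufficiently smooth and nondegenerate, in the sense of Section 2. Then $r$ levels of resampling give asymptotically correct coverage in the following ranges. The row $r=0$ refers to the $\chi^2$ approximation.

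\begin{center}
\begin{tabular}{c|c|c|c}
levels & real parameter & Wald, $k$ fixed, $q\asymp d$ & Wald, $d$ fixed\\ \hline
$0$ & & $d=o(n^{2/3})$ & $k=o(n^2)$\\
$1$ & $d=o(n^{3/4})$ & $d=o(n^{4/5})$ & $k=o(n^4)$\\
$2$ & $d=o(n^{5/6})$ & $d=o(n^{6/7})$ & $k=o(n^6)$\\
$r$ & $d=o(n^{(2r+1)/(2r+2)})$ & $d=o(n^{(2r+2)/(2r+3)})$ & $k=o(n^{2r+2})$
\end{tabular}
\end{center}

Every entry is sharp. The last two columns are cases of the single condition $kq^{2r+3}=o(n^{2r+2})$. Thus a fixed number of iterations copes with any dimension up to $n^{1-\delta}$ and any polynomial number of samples at the same time. The exponent $1$ cannot be exceeded, since a Wald statistic is undefined once $q$ reaches the sample size. We assume no independence between coordinates, no symmetry and no Cram\'er condition.

Mammen (1989, 1993) discovered, in linear models, that one level of the bootstrap can reproduce a bias large enough to invalidate the normal approximation. Bellio et al. (2023) find a similar advantage for the parametric bootstrap with many strata. For the norm of an unstudentized mean, see Zhilova (2020) and Fang and Koike (2024); there the normal approximation already works for $d=o(n)$. Koike (2024) studies a double wild bootstrap for maxima. When $d$ is proportional to $n$, El Karoui and Purdom (2018) show that the bootstrap fails in regression, and Pan and Zhou (2011) obtain the limit law of Hotelling's statistic for independent components.

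The closest work on repeated iteration concerns estimation. Koltchinskii (2021, 2022) and Koltchinskii and Zhilova (2021) showed that iterated \emph{parametric} bootstrap bias correction gains a factor $d/n$ per step, in Gaussian models and in models with a sufficiently accurate Gaussian approximation. We borrow their idea of taking differences along a chain of resamples. Koltchinskii and Li (2023) reach the same rates in general models by Taylor expansion and sample splitting, without the bootstrap. For Efron's resampling, Jiao and Han (2020) treat binomial data. Sch\"afer (2024) treats moment polynomials and band-limited functionals by means of the partition lattice, which we also use. We are not aware of published results that give the dimension range of the nonparametric bootstrap for general $r$.

The main new ingredient is Proposition 1. It controls the mean and variance of any bounded multilinear form in the resampled means and covariance matrices. The idea is that each coincidence between two resampled observations has probability of order $1/n$, and increases a moment by at most a factor $d$. Section 2 states the results and Section 3 sets up the chain of resamples. Proposition 1 is proved in Section 4, and two lemmas on quantiles are given in Section 5. Section 6 proves the theorems and Section 7 contains discussion.

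\section{Notation, assumptions and main results}

\subsection{Notation and assumptions}

We observe independent random samples of sizes $n_1,\ldots,n_k$ from populations $\cP=(\cP_1,\ldots,\cP_k)$ on $\R^d$. An observation $X_j\sim\cP_j$ has mean $\mu_j$ and covariance matrix $\Sigma_j$. For any $k$-tuple $\cQ$ of distributions, $\cQ^*$ denotes the empirical distributions of independent samples of these sizes from $\cQ$. The data give $\hat\cP=\cP^*$. We write $\mu(\cdot)$ and $\Sigma(\cdot)$ for the mean and covariance matrix of a distribution.

Vectors carry the Euclidean norm and matrices the operator norm. The norm of a multilinear map, and so of a derivative, is its supremum over arguments of norm at most one. The numbers $K\ge1$, $\delta>0$, $s>1$, $\alpha\in(0,1)$ and the integer $r\ge0$ are fixed. Everything else may vary with $n$, so our conclusions hold uniformly under the assumptions. Positive constants $C$ and $c$ depend only on the fixed quantities, including any fixed orders and exponents in the statement concerned.

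\begin{itemize}
\item[(A1)] $n\le n_j\le Kn$ for all $j$, $d\le n^{1-\delta}$ and $k\le n^K$.
\item[(A2)] $E\exp[\{u^\top(X_j-\mu_j)\}^2/K^2]\le2$ for all $j$ and all unit vectors $u$.
\end{itemize}

\emph{Iteration.} Let $T(\cQ^*,\cQ)$ be a real function of sample and population. Following Hall (1986; 1992, Section 1.4), start from a constant $c_0$ and define
\begin{equation}\label{iter}
c_{m+1}(\cQ)=c_m(\cQ)+e_m(\cQ),
\end{equation}
where $e_m(\cQ)$ is the lower $\alpha$-quantile of $T(\cQ^*,\cQ)-c_m(\cQ^*)$. Then $c_1(\hat\cP)$ is the ordinary bootstrap critical value, whatever $c_0$ is, and $c_r(\hat\cP)$ uses $r$ nested levels of resampling. The actual coverage is
\[
\alpha_r=P\{T(\hat\cP,\cP)\le c_r(\hat\cP)\}.
\]

\emph{A real parameter.} Here $k=1$, $n_1=n$, $\theta(\cQ)=g\{\mu(\cQ),\Sigma(\cQ)\}$ and
\begin{equation}\label{root}
T(\cQ^*,\cQ)=n^{1/2}\{\theta(\cQ^*)-\theta(\cQ)\}.
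\end{equation}
The domain of the measurable function $g$ carries the norm $\|x\|+\|V\|$.

\begin{itemize}
\item[(A3)] Let $N$ be the largest integer less than $s$. Within distance $1/K$ of $(\mu_1,\Sigma_1)$, the derivatives of $g$ of orders $1,\ldots,N$ have norm at most $K$, and the $N$th is H\"older with exponent $s-N$ and constant $K$.
\end{itemize}

If the eigenvalues of $\Sigma_1$ are bounded away from zero, examples for every $s$ include partial correlations and least squares coefficients in a possibly misspecified regression. Another example is a simple eigenvalue separated from the others by a fixed gap. Let $\psi$ be the influence function of $\theta$ at $\cP$, let $\bar\psi$ be its sample mean, and put $\sigma_\psi^2=E\psi(X_1)^2$. With $\cS\phi(\cQ)=E\phi(\cQ^*)$, the $r$-fold bias-corrected estimator is
\[
\hat\theta_r=\sum_{m=0}^r\{(I-\cS)^m\theta\}(\hat\cP).
\]

\emph{Wald statistics.} Here the parameters are $g_j(\mu_j)$, where $g_j:\R^d\to\R^q$ has Jacobian $J_j$. Put $u_j=g_j\{\mu(\cQ_j^*)\}-g_j\{\mu(\cQ_j)\}$ and $V_j(\cQ_j)=J_j\Sigma(\cQ_j)J_j^\top$, with $J_j$ evaluated at $\mu(\cQ_j)$. We take $T$ to be one of
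\begin{equation}\label{wald}
W_{\rm c}=\sum_{j=1}^kn_ju_j^\top V_j(\cQ_j^*)^{-1}u_j,\qquad
W_{\rm h}=\min_{y\in\R^q}\sum_{j=1}^kn_j(u_j-y)^\top V_j(\cQ_j^*)^{-1}(u_j-y),
\end{equation}
set to zero when undefined, with $k\ge2$ for $W_{\rm h}$. The first gives a joint confidence region. When $g_1(\mu_1)=\cdots=g_k(\mu_k)$, the second is the usual statistic for testing that hypothesis. For means they are versions of the statistics of Hotelling and of James (1954). The degrees of freedom are $\nu=kq$ and $\nu=(k-1)q$ respectively. We write $\Psi_\nu$ for the $\chi^2_\nu$ distribution function and take $c_0=\Psi_\nu^{-1}(\alpha)$.

\begin{itemize}
\item[(A4)] Within distance $1/K$ of $\mu_j$, the derivatives of $g_j$ of orders $1,\ldots,2r+6$ have norm at most $K$. The smallest eigenvalue of $V_j(\cP_j)$ is at least $1/K$.
\end{itemize}

\subsection{The main results}

\head{Theorem 1} \textit{Assume (A1), (A2), (A4) and $d^2=o(nq)$, and let $T$ be $W_{\rm c}$ or $W_{\rm h}$. If
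\[
\rho_r=(k/q)^{1/2}\,d\,(d/n)^{r+1}\to0,
\]
then $\alpha_r\to\alpha$. In particular, if $d\le Kq$, it suffices that (A1), (A2) and (A4) hold and $kq^{2r+3}=o(n^{2r+2})$.}

\head{Theorem 2} \textit{For a real parameter, assume (A1)--(A3) and put $\Delta_r=(d/n)^{\min(r+1,\,s/2)}$.}

\textit{(i) We have $\sigma_\psi\le C$. If $|g|\le K$ everywhere, then
\[
\big[E\{\hat\theta_r-\theta(\cP)-\bar\psi\}^2\big]^{1/2}\le C(\Delta_r+d^{1/2}/n).
\]}

\textit{(ii) If $r\ge1$, $\sigma_\psi\ge1/K$ and $n^{1/2}\Delta_r\to0$, then $\alpha_r\to\alpha$ for the statistic (\ref{root}).}

\medskip
For $r\ge s/2-1$, part (i) gives root mean square error $O\{n^{-1/2}+(d/n)^{s/2}\}$. Koltchinskii and Zhilova (2021) proved that, for the least favourable $s$-smooth function of the mean, no estimator has a better rate uniformly over the populations $N_d(\mu,I_d)$ with $\|\mu\|\le1$. The nonparametric iterated bootstrap is therefore minimax rate optimal, although it never evaluates a derivative of $g$.

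The third theorem shows that the number of iterations cannot be reduced.

\head{Theorem 3} \textit{Assume (A1), with $n_j=n$ for all $j$.}

\textit{(i) Let $d=q$, let each $g_j$ be the identity, and let $T$ be $W_{\rm c}$ or $W_{\rm h}$. Let every population be the law of $\tau^{1/2}G$, where $G\sim N_q(0,I_q)$ is independent of $\tau$. There are two laws for $\tau$ on $[1/2,3/2]$, depending only on $r$, with the following property. If $\liminf\rho_r>0$, the larger of the two values of $|\alpha_r-\alpha|$ has positive lower limit.}

\textit{(ii) For $W_{\rm c}$ with identity $g_j$ and $N_q(0,I_q)$ populations,
\[
\alpha_1=\Psi_{kq}\{c_0+kq(q+2)(q+3)/n^2\}+o(1).
\]}

\textit{(iii) For the statistic (\ref{root}), let $\cP_1=N_d(0,I_d)$ and $g(x,V)=x_1+\|x\|^{2r+2}$, where $r\ge1$. If $\liminf n^{1/2}(d/n)^{r+1}>0$, then $\liminf|\alpha_r-\alpha|>0$.}

\section{Definitions used in the proofs}

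\subsection{The chain of resamples}

Put $\cP^{(0)}=\cP$ and $\cP^{(i+1)}=(\cP^{(i)})^*$. Level $1$ is the data, level $2$ is a resample, and so on up to level $r+1$. Let $\cF_i$ be generated by the samples at levels $1,\ldots,i$, with $\cF_0$ trivial. For a sequence $(b_i)$ write $\nabla b_i=b_i-b_{i+1}$. If $b_i=E\phi(\cP^{(i)})$, then
\begin{equation}\label{diff}
\nabla^mb_0=\sum_{i=0}^m(-1)^i\binom mi b_i=\{(I-\cS)^m\phi\}(\cP).
\end{equation}

Let $\mathbb M$ be the space of symmetric $(d+1)\times(d+1)$ matrices. Define
\[
Y_j(x)=\binom{1}{x-\mu_j}\binom{1}{x-\mu_j}^{\!\top},\qquad Z_j(x)=Y_j(x)-EY_j(X_j),
\]
\[
z_{ij}=\int Z_j\,d\cP_j^{(i)},\qquad D_{ij}=z_{i+1,j}-z_{ij}.
\]
Thus $z_{0j}=0$ and $E(D_{ij}\mid\cF_i)=0$. If $m(z)$ and $M(z)$ are the lower left $d\times1$ and lower right $d\times d$ blocks of $z\in\mathbb M$, then
\begin{equation}\label{coord}
\mu(\cP_j^{(i)})=\mu_j+m(z_{ij}),\qquad \Sigma(\cP_j^{(i)})=\Sigma_j+M(z_{ij})-m(z_{ij})m(z_{ij})^\top.
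\end{equation}

\subsection{Monomials and partitions}

Let $f$ be a real $L$-linear form on $\mathbb M$ whose $l$th slot has a label $j(l)\in\{1,\ldots,k\}$. For $0\le a\le L$, a \emph{monomial of type} $(a,L)$ is a sequence
\[
F_i=f(D_{i,j(1)},\ldots,D_{i,j(a)},z_{i,j(a+1)},\ldots,z_{i,j(L)}).
\]

We consider only partitions $\pi$ of the slots in which each block $B$ has a single label $j(B)$. Let $|\pi|_j$ be the number of blocks with label $j$, and put $\ell(\pi)=\sum_{B\in\pi}(|B|-1)$. Draw $X_B\sim\cQ_{j(B)}$ independently for $B\in\pi$, and insert $Z_{j(B)}(X_B)$ in every slot of $B$. The expectation of the resulting value of $f$ is denoted by $f_\pi(\cQ)$.

Now $f_\sigma(\cQ^*)$ is an average over all ways of assigning a sample member to each block of $\sigma$. Grouping the assignments by their coincidences gives
\begin{equation}\label{trans}
\cS f_\sigma=\sum_{\pi\ge\sigma}p(\sigma,\pi)f_\pi,\qquad
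p(\sigma,\pi)=\prod_j\Big\{n_j^{|\pi|_j-|\sigma|_j}\prod_{0\le t<|\pi|_j}(1-t/n_j)\Big\},
\end{equation}
where $\pi\ge\sigma$ means that $\pi$ is at least as coarse as $\sigma$. For $k=1$ this is Theorem 4.4 of Sch\"afer (2024). It is also the transition law of the Wright--Fisher genealogy (Kingman, 1982).

\section{Multilinear forms along the chain}

\head{Proposition 1} \textit{Assume (A1) and (A2). Let $(F_i)$ be a monomial of type $(a,L)$ with $\|f\|\le1$, and put $b_i=EF_i$. For fixed $m,i\ge0$,}
\begin{equation}\label{prop}
|\nabla^mb_0|\le C(d/n)^{m+\lceil a/2\rceil},\qquad \var(F_i)\le Cn^{-1}(d/n)^{L-1}.
\end{equation}

Two lemmas are needed first. For a random matrix $U$, write $\|U\|_{L^p}=(E\|U\|^p)^{1/p}$.

\head{Lemma 1} \textit{(i) Let $\zeta_v\in\R^{d+1}$ be independent, with $E\exp\{(u^\top\zeta_v)^2/\lambda\}\le2$ for all unit $u$. For real weights $w_v$ and $p\ge1$,
\[
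\Big\|\sum_vw_v(\zeta_v\zeta_v^\top-E\zeta_v\zeta_v^\top)\Big\|_{L^p}\le C\lambda\big(d^{1/2}\|w\|+d\max_v|w_v|\big).
\]
(ii) Under (A1) and (A2), $\|z_{ij}\|_{L^p}\le C(d/n)^{1/2}$ for fixed $i$ and $p$.}

\head{Proof of Lemma 1} Part (i) is the standard net argument (Vershynin, 2018, Chapters 2 and 4). By Bernstein's inequality, the quadratic form of the sum at a unit vector exceeds $C\lambda(t^{1/2}\|w\|+t\max|w_v|)$ in modulus with probability at most $2e^{-t}$. The operator norm is at most twice the largest such modulus over a $1/4$-net of at most $9^{d+1}$ unit vectors. Take $t=(d+1)\log9+t'$ and integrate over $t'$.

For (ii), write $z_{ij}=n_j^{-1}\sum_vw_vZ_j(X_{jv})$, where $w_v$ counts the copies at level $i$ of the $v$th original observation $X_{jv}$. The counts are independent of the data. Each is conditionally binomial, with mean equal to the count at the preceding level, so by induction every fixed moment of $w_v$ is bounded. Hence $\|w\|$ and $\max w_v$ have $L^p$ norms at most $Cn^{1/2}$ and $Cn^{\delta/2}$. Apply (i) conditionally on the counts, and use $n^{\delta/2}d/n\le(d/n)^{1/2}$. \hfill$\square$

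\medskip
A single matrix $Z=Z_j(X_j)$ has norm of order up to $d$, so the obvious bound for a $b$-linear form in $Z$ is $d^b$. The next lemma saves one factor $d$. It combines a familiar polarization identity with the fact that a signed sum of $d$ copies of $Z$ still has norm $O(d)$.

\head{Lemma 2} \textit{Assume (A2), and fix an integer $b\ge1$ and $p\ge1$.}

\textit{(i) There are random $U_1,\ldots,U_b\in\mathbb M$ such that $EZ^{\otimes b}=E(U_1\otimes\cdots\otimes U_b)$ and $E\prod_l\|U_l\|\le Cd^{b-1}$.}

\textit{(ii) Every $b$-linear form $f$ satisfies $\|f(Z,\ldots,Z)\|_{L^p}\le C\|f\|d^{b-1}$.}

\head{Proof of Lemma 2} Write $Z=Y-EY$, and take independent copies $Z^{(v)}=Y^{(v)}-EY$, $1\le v\le d$. Let $\epsilon_{vl}$, for $l<b$, be independent random signs, and put $\epsilon_{vb}=\prod_{l<b}\epsilon_{vl}$. Then $E\prod_{l\le b}\epsilon_{v_ll}$ is one if $v_1=\cdots=v_b$ and zero otherwise. So the sums $S_l=\sum_v\epsilon_{vl}Z^{(v)}$ satisfy
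\begin{equation}\label{polar}
EZ^{\otimes b}=d^{-1}E(S_1\otimes\cdots\otimes S_b).
\end{equation}
The $Y^{(v)}$ are positive semidefinite, so $\|S_l\|\le\|\sum_vY^{(v)}\|+d\|EY\|$. By Lemma 1(i), $\|S_l\|_{L^b}\le Cd$. Taking $U_1=S_1/d$ and $U_l=S_l$ for $l>1$ proves (i).

For (ii), let $\|f\|=1$, and suppose that the event $\mathcal E=\{f(Z,\ldots,Z)>td^{b-1}\}$ has probability $p_0>0$. Conditionally on $\mathcal E$, the expectation in (A2) is at most $2/p_0$. By Jensen's inequality, the conditional law therefore satisfies (A2), with the same centre $\mu_j$ and with $K^2$ replaced by $K^2\log_2(2/p_0)$. Neither (\ref{polar}) nor the bound for $S_l$ needs $Z$ to have mean zero, so both apply to copies drawn from this conditional law. They give
\[
td^{b-1}\le E\{f(Z,\ldots,Z)\mid\mathcal E\}\le Cd^{b-1}\{\log(2/p_0)\}^b.
\]
Thus $p_0\le2\exp(-ct^{1/b})$. The same holds for $-f$, and (ii) follows. \hfill$\square$

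\head{Proof of Proposition 1} Apply Lemma 2(i) independently to each block of $\pi$. Since $EZ_j(X_j)=0$, we obtain
\begin{equation}\label{count}
|f_\pi(\cP)|\le Cd^{\ell(\pi)},\qquad f_\pi(\cP)=0\ \text{ if $\pi$ has a singleton block}.
\end{equation}

\emph{The mean.} Given $\cP^{(i)}=\cQ$, each $D_{ij}$ is an average of $n_j$ independent centred matrices. Expand the first $a$ slots accordingly. A pattern of coincidences among these slots contributes to the conditional mean only if it has no singletons. If it has $h$ blocks, then $a-h\ge\lceil a/2\rceil$ and its total weight is $O(n^{-(a-h)})$. Multiplying out the centring terms expresses its contribution as a signed sum of $f_\sigma(\cQ)$ with $\ell(\sigma)\le a-h$. Hence
\[
E(F_i\mid\cF_i)=\sum_\sigma\kappa(\sigma)f_\sigma(\cP^{(i)}),\qquad |\kappa(\sigma)|\le Cn^{-\max\{\lceil a/2\rceil,\,\ell(\sigma)\}},
\]
where $\kappa(\sigma)$ does not depend on $i$. By (\ref{trans}), the $(\sigma,\pi)$ entry of $I-p$ is $O(n^{-\max\{1,\,\ell(\pi)-\ell(\sigma)\}})$. So (\ref{diff}) expresses $\nabla^mb_0$ as a sum of boundedly many terms
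\begin{equation}\label{terms}
O(n^{-t})f_\pi(\cP),\qquad t\ge\max\{m+\lceil a/2\rceil,\,\ell(\pi)\}.
\end{equation}
By (\ref{count}), each is $O\{(d/n)^t\}$. This proves the first bound.

\emph{The variance.} Substitute $D_{ij}=z_{i+1,j}-z_{ij}$. It then suffices to treat $F=f(z_{i(1),j(1)},\ldots,z_{i(L),j(L)})$ with all $i(l)\ge1$. For each slot $l$, choose independently a uniform position in sample $j(l)$ at level $i(l)$, and trace it back to the original observation of which it is a copy. Let $\Pi$ group together the slots that lead to the same observation. The positions and resampling indices are independent of the data, so
\[
EF=\sum_\pi P(\Pi=\pi)f_\pi(\cP).
\]
At each step backwards, distinct positions select their sources independently and uniformly. The partition therefore evolves according to (\ref{trans}), each slot entering at its own level. A history of mergers ending in $\pi$ consists of one freely chosen history for each block. Thus
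\begin{equation}\label{prod}
P(\Pi=\pi)=\{1+O(n^{-1})\}\prod_{B\in\pi}N_B\,n_{j(B)}^{1-|B|},
\end{equation}
where $N_B\le C$ counts the histories for $B$ and depends only on the levels of its slots.

The same formulae apply to $F^2$, using the $2L$-linear form $f\otimes f$. Only partitions without singletons matter, and these have $\ell(\pi)\ge L$. Suppose first that no block meets both copies of $f$. Then $(f\otimes f)_\pi$ factorizes, and so does the product in (\ref{prod}). These partitions contribute $(EF)^2+O\{n^{-1}(d/n)^L\}$ in total.

Otherwise, some block contains $b\ge1$ slots of the first copy and $b'\ge1$ slots of the second. Represent all the other blocks as in Lemma 2(i), and condition on the matrices $U_l$ so obtained. By the Cauchy--Schwarz inequality and Lemma 2(ii), the expectation over the chosen block is at most $Cd^{b-1}d^{b'-1}\prod\|U_l\|$ in modulus. Hence $|(f\otimes f)_\pi(\cP)|\le Cd^{\ell(\pi)-1}$. By (\ref{prod}), such a partition contributes $O\{n^{-1}(d/n)^{\ell(\pi)-1}\}$. This proves the second bound. \hfill$\square$

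\section{Two lemmas on quantiles}

Put $T_i=T(\cP^{(i+1)},\cP^{(i)})$. The first lemma says that each iteration takes one more difference of the locations of the $T_i$. The locations themselves may be arbitrarily large.

\head{Lemma 3} \textit{Let $\omega>0$, $b_0,\ldots,b_r$ and a distribution function $\Psi$ with $\Psi(c_0)=\alpha$ be nonrandom, and allowed to depend on $n$. Suppose that, for $0\le i\le r$,
\[
T_i=\Lambda_i+b_i+o_p(\omega),\qquad \sup_x|P(\Lambda_i\le x\mid\cF_i)-\Psi(x)|=o_p(1).
\]
Suppose also that $\Psi(c_0\pm\eta\omega)$ stay bounded away from $\alpha$ for each fixed $\eta>0$. Then}
\begin{equation}\label{cover}
\alpha_r=P\{\Lambda_0\le c_0-\nabla^rb_0+o_p(\omega)\}.
\end{equation}

\head{Proof of Lemma 3} Put $T_i^{[m]}=T_i-c_m(\cP^{(i+1)})$. We show by induction on $m$ that
\begin{equation}\label{ind}
T_i^{[m]}=\Lambda_i-c_0+\nabla^mb_i+o_p(\omega),\qquad i+m\le r.
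\end{equation}
The case $m=0$ is the hypothesis. Assume (\ref{ind}) for $m$, and let $i+m<r$. By Markov's inequality, the conditional probability given $\cF_{i+1}$ that the remainder in $T_{i+1}^{[m]}$ exceeds $\eta\omega$ in modulus is $o_p(1)$. Therefore
\begin{align*}
P(T_{i+1}^{[m]}\le\nabla^mb_{i+1}+2\eta\omega\mid\cF_{i+1})&\ge\Psi(c_0+\eta\omega)-o_p(1),\\
P(T_{i+1}^{[m]}\le\nabla^mb_{i+1}-2\eta\omega\mid\cF_{i+1})&\le\Psi(c_0-\eta\omega)+o_p(1).
\end{align*}
The conditional $\alpha$-quantile of $T_{i+1}^{[m]}$ is $e_m(\cP^{(i+1)})$, which thus equals $\nabla^mb_{i+1}+o_p(\omega)$. By (\ref{iter}), $T_i^{[m+1]}=T_i^{[m]}-e_m(\cP^{(i+1)})$, and the induction is complete. Finally, $\alpha_r=P(T_0^{[r]}\le0)$. \hfill$\square$

\medskip
The second lemma is a special case of a result of Fang and Koike (2024).

\head{Lemma 4} \textit{Let $\xi_v$ be independent centred vectors in $\R^\nu$ whose covariance matrices sum to $I_\nu$. Put $\lambda=\nu^{-1}\sum_vE\|\xi_v\|^4$. Then, with an absolute constant $C$,
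\[
\sup_x\Big|P\Big(\Big\|\sum_v\xi_v\Big\|^2\le x\Big)-\Psi_\nu(x)\Big|\le C\lambda^{1/8}.
\]}

\head{Proof of Lemma 4} We may assume $\lambda\le1$. Put $m_p=\sum_vE\|\xi_v\|^p$, so that $m_4=\nu\lambda$ and $m_3\le\nu\lambda^{1/2}$. For $\nu\ge2$, Theorem 3.2 of Fang and Koike (arXiv numbering), with identity covariance, bounds the left side by
\[
C\{\nu^{-3/8}(\nu^{1/2}m_4+m_3)^{1/4}+\nu^{-1/3}(m_3+m_4)^{1/3}\}\le C\lambda^{1/8}.
\]
For $\nu=1$, use the Berry--Esseen theorem. \hfill$\square$

\section{Proofs of the theorems}

\subsection{Proof of Theorem 1}

We verify the hypotheses of Lemma 3 with $\Psi=\Psi_\nu$ and $\omega=(kq)^{1/2}(1+\rho_r)$. Steps 1--3 do not use $\rho_r\to0$, and will be needed again for Theorem 3. Note that $(kq)^{1/2}\rho_r=nk(d/n)^{r+2}$ and $kq/2\le\nu\le kq$.

\emph{Step 1: expansion.} Put $\Omega_j=(n_j/n)V_j(\cP_j^{(i+1)})^{-1}$, and let a bar denote the average over $j$. Then
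\begin{equation}\label{avg}
\frac{W_{\rm c}}{nk}=\overline{u^\top\Omega u},\qquad
\frac{W_{\rm h}}{nk}=\overline{u^\top\Omega u}-(\overline{\Omega u})^\top(\overline\Omega)^{-1}\,\overline{\Omega u}.
\end{equation}
By (\ref{coord}), $u_j$ and $\Omega_j$ are functions of $(D_{ij},z_{ij})$. So $T_i=nk\,w(D_i,z_i)$ for a function $w$ on $\mathbb M^k\times\mathbb M^k$, where $D_i=(D_{ij})_j$ and $z_i=(z_{ij})_j$. Give this space the maximum norm. By (A2) and (A4), on a ball of radius $c$ about the origin, the eigenvalues of $\Omega_j$ and $\overline\Omega$ lie between positive constants. On that ball the derivatives of $u_j$, $\Omega_j$ and $w$ up to order $2r+5$ are bounded by $C$.

Both $w$ and its first derivative in $D$ vanish at $D=0$. Let $w_2(D,z)$ be the part of $w$ that is quadratic in $D$. It is obtained from (\ref{avg}) by linearizing $u_j$ in $D$ and evaluating $\Omega_j$ at $D=0$, so it obeys the same derivative bounds. Put $\Lambda_i=nk\,w_2(D_i,z_i)$ if $\max_j\|z_{ij}\|\le c$, and $\Lambda_i=0$ otherwise. Let $R_i$ be $nk$ times the Taylor polynomial of $w-w_2$ of degree $2r+4$ about the origin, evaluated at $(D_i,z_i)$. It consists of those terms in the Taylor polynomial of $w$ that have degree at least three in $D$.

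By Lemma 1, the norm of $(D_i,z_i)$ is $O_p\{k^{1/p}(d/n)^{1/2}\}$ for every $p$. By (A1), we can choose $p$ so that $k^{(2r+5)/p}(d/n)^{1/2}\to0$. Taylor's theorem then gives
\[
T_i=\Lambda_i+R_i+o_p\{nk(d/n)^{r+2}\}=\Lambda_i+R_i+o_p(\omega).
\]

\emph{Step 2: the higher-order terms.} Apply the chain rule to (\ref{avg}). It shows that $R_i/(nk)$ is a sum of boundedly many averages
\[
k^{-h}\sum_{j_1,\ldots,j_h}F_i^{j_1\cdots j_h},\qquad h\le2r+4.
\]
Each summand is a monomial of type $(a,L)$ with $L\ge a\ge3$, with norm at most $C$ and with labels among $j_1,\ldots,j_h$. Monomials with disjoint sets of labels are independent, and the proportion of pairs of $h$-tuples sharing a label is at most $h^2/k$. With $b_i=ER_i$, Proposition 1 gives
\begin{equation}\label{bias}
\var(R_i)\le Ckd^2/n=o(kq),\qquad |\nabla^rb_0|\le Cnk(d/n)^{r+2}=C(kq)^{1/2}\rho_r.
\end{equation}
Hence $T_i=\Lambda_i+b_i+o_p(\omega)$.

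\emph{Step 3: the quadratic term.} Condition on $\cF_i$, on the event $\max_j\|z_{ij}\|\le c$, whose probability tends to one. Evaluate $V_j$ and $J_j$ at $\cP_j^{(i)}$. The vector in $\R^{kq}$ with blocks $n_j^{1/2}V_j^{-1/2}J_j\,m(D_{ij})$ has identity covariance. It is a sum of independent centred terms, one for each draw at level $i+1$. The variable $\Lambda_i$ is the squared length of its orthogonal projection on an $\cF_i$-measurable subspace of dimension $\nu$. Lemma 4 applies with
\[
\lambda\le\frac{C}{\nu n}\sum_j\int\|x-\mu_j\|^4\,d\cP_j^{(i)}(x).
\]
The right side has expectation at most $Cd^2/(nq)$, which tends to zero.

The laws of $(\chi^2_\nu-\nu)/\nu^{1/2}$, together with their normal limit, form a compact family. Each member is continuous and strictly increasing at its $\alpha$-quantile. This gives the last hypothesis of Lemma 3, so (\ref{cover}) holds. It also shows that a shift of $o(\nu^{1/2})$ in the argument changes $\Psi_\nu$ by $o(1)$, uniformly.

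\emph{Step 4: conclusion.} If $\rho_r\to0$, then (\ref{cover}) and (\ref{bias}) give $\alpha_r=P\{\Lambda_0\le c_0+o_p(\nu^{1/2})\}\to\alpha$. \hfill$\square$

\subsection{Proof of Theorem 2}

We omit the label $j=1$. By (A3) and (\ref{coord}), there are $L$-linear forms $f_L$ of norm at most $C$ such that
\begin{equation}\label{taylor}
\theta(\cP^{(i)})-\theta(\cP)=\sum_{L=1}^Nf_L(z_i,\ldots,z_i)+O(\|z_i\|^s)
\end{equation}
when $\|z_i\|\le c$. If $|g|\le K$, this holds for all $z_i$. Here $\psi(x)=f_1\{Z(x)\}$, so by Lemma 2(ii) each fixed moment of $\psi(X_1)$ is bounded. Let $\beta_i$ be the expectation of the sum of the terms with $L\ge2$. By Proposition 1 with $a=0$, that sum has standard deviation $O(d^{1/2}/n)$, and $|\nabla^{r+1}\beta_0|\le C(d/n)^{r+1}$. By Lemma 1, $\|z_i\|^s$ has $L^2$ norm $O\{(d/n)^{s/2}\}$.

For (i), the binomial theorem gives
\[
\hat\theta_r=\sum_{i=1}^{r+1}(-1)^{i-1}\binom{r+1}{i}E\{\theta(\cP^{(i)})\mid\cF_1\},
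\]
with weights summing to one. Insert (\ref{taylor}). Since $E(z_i\mid\cF_1)=z_1$, the linear terms give $\bar\psi$. Since $\beta_0=0$, the means of the higher terms give $-\nabla^{r+1}\beta_0$. Conditional expectation is a contraction in $L^2$, so the rest has $L^2$ norm $O\{d^{1/2}/n+(d/n)^{s/2}\}$. This proves (i).

For (ii), put $\Lambda_i=n^{1/2}f_1(D_i)$ and $b_i=-n^{1/2}\nabla\beta_i$. Then $T_i=\Lambda_i+b_i+o_p(1)$. For $p=1,2$, the sequence $\int\psi^p\,d\cP^{(i)}$ is a martingale whose increments have variance $O(n^{-1})$. Also $\int|\psi|^3d\cP^{(i)}=O_p(1)$. By the Berry--Esseen theorem, the conditional distribution function of $\Lambda_i$ is uniformly within $o_p(1)$ of that of $N(0,\sigma_\psi^2)$. As $r\ge1$, we are free to take $c_0$ to be the $\alpha$-quantile of this normal law. Lemma 3 applies with $\omega=1$, and $\nabla^rb_0=-n^{1/2}\nabla^{r+1}\beta_0\to0$. \hfill$\square$

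\subsection{Proof of Theorem 3}

In parts (i) and (ii), formula (\ref{cover}) holds by Steps 1--3 of Section 6.1. It remains to evaluate $\nabla^rb_0$.

\emph{Step 1: the leading term.} As $n_j=n$, the coefficients $\kappa(\sigma)$ and $p(\sigma,\pi)$ in the proof of Proposition 1 are polynomials in $n^{-1}$. Let $\cL$ be the coefficient of $n^{-1}$ in $\cS$. For nonzero multi-indices $\beta$, write $M_{j\beta}=\int x^\beta d\cQ_j$. By (\ref{trans}), $\cL$ acts on a product of moments as follows. For each pair of factors with the same label, it replaces $M_{j\beta}M_{j\gamma}$ by $M_{j,\beta+\gamma}-M_{j\beta}M_{j\gamma}$, and it adds the results. That is,
\begin{equation}\label{gen}
\cL=\frac12\sum_j\sum_{\beta,\gamma}(M_{j,\beta+\gamma}-M_{j\beta}M_{j\gamma})\frac{\partial^2}{\partial M_{j\beta}\,\partial M_{j\gamma}}.
\end{equation}
Let $\vartheta(\cQ)$ be the coefficient of $n^{-2}$ in the expectation, under sampling from $\cQ$, of the terms of $T/n$ of degrees three and four in $D$. In (\ref{terms}), with $m=r$ and $a\ge3$, separate the power $t=r+2$ from the higher powers. This gives
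\begin{equation}\label{lead}
\nabla^rb_0=(-1)^rn^{-r-1}\cL^r\vartheta(\cP)+O\{kq(q/n)^{r+2}\}.
\end{equation}
The Taylor truncation in $R_i$ does not affect (\ref{lead}). It changes $\vartheta$ by a function whose derivatives up to order $2r$ vanish at $\cP$, and $\cL^r$ has order $2r$.

\emph{Step 2: calculation of $\vartheta$.} Let $\Sigma$ be block diagonal with blocks $\Sigma(\cQ_j)$, and put $H=H(\Sigma)=\Gamma^\top(\Gamma\Sigma\Gamma^\top)^{-1}\Gamma$. Here $\Gamma=I$ for $W_{\rm c}$, while for $W_{\rm h}$ it is a matrix of full row rank with kernel $\{(y,\ldots,y):y\in\R^q\}$. Let $A$ be block diagonal with blocks $\int\{x-\mu(\cQ_j)\}\{x-\mu(\cQ_j)\}^\top d(\cQ_j^*-\cQ_j)$, and let $u$ have blocks $u_j$. Both are linear in $D$, and
\[
T/n=u^\top H\{\Sigma+A-\operatorname{diag}(u_ju_j^\top)\}\,u,
\]
where the braces enclose the argument of $H(\cdot)$. The terms of degrees three and four are
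\begin{equation}\label{quart}
-u^\top HAHu+u^\top HAHAHu+\sum_j\{u_j^\top(Hu)_j\}^2.
\end{equation}
Let $U_j$ and $U_j'$ be independent centred draws from $\cQ_j$, placed in the $j$th block of $\R^{kq}$. Put $B_j=U_jU_j^\top-EU_jU_j^\top$. The first term of (\ref{quart}) has mean $-n^{-2}\sum_jE\tr(HB_jHB_j)$. To order $n^{-2}$, the mean of the second is a sum over the three pairings of its four random factors. Since $H\Sigma H=H$, the pairing of $u$ with $u$ cancels the first term. The other two pairings and the last term give
\begin{equation}\label{theta}
\vartheta=\sum_{j,l}E\big\{(U_j^\top HU_l')^3+(U_j^\top HU_j)(U_j^\top HU_l')(U_l'^\top HU_l')\big\}+\phi(\Sigma),
\end{equation}
where $\phi(\Sigma)=\sum_jE\{\zeta_j^\top(H\zeta)_j\}^2$ and $\zeta\sim N(0,\Sigma)$. For $k=1$ and fixed $q$, such skewness terms are familiar from the expansions of Kano (1995) and Fujikoshi (1997).

\emph{Step 3: proof of (i).} Let $\tau=1/2+B/(r+2)$, where $B$ is binomial$(r+2,1/2)$, conditioned to be even for one law and odd for the other. The sum $\sum_b(-1)^b\binom{r+2}{b}b^m$ vanishes for $m\le r+1$ but not for $m=r+2$. So the two laws of $X=\tau^{1/2}G$ are symmetric, have identity covariance, and share all moments up to order $2r+3$. Their values of $E\|X\|^{2r+4}$ differ by at least $cq^{r+2}$. At $\Sigma=I$, the diagonal blocks of $H$ equal $h_0I_q$, where $h_0=\nu/(kq)\ge1/2$.

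If $r=0$, then $\vartheta(\cP)=\phi(I)\ge k(h_0q)^2$ for both laws, by Jensen's inequality.

Let $r\ge1$. In computing $\cL^r\vartheta(\cP)$ we may replace $\vartheta$ by its Taylor polynomial of degree $2r$ in the moments. By (\ref{theta}), each product in this polynomial has at most two factors of order three, and its other factors have order at most two. The operator $\cL^r$ merges at most $r+1$ factors into one. It therefore produces no moment of order above $2r+4$. That order arises only by merging two third moments and $r-1$ second moments from one sample, which can be done in $\prod_{t=2}^{r+1}\binom t2=2^{-r}r!(r+1)!$ ways.

To sum over the choices of these factors in sample $j$, add $t_1X^{\otimes3}$ to its third moments and $t_2XX^\top$ to its second moments. Then take the expectation of the coefficient of $t_1^2t_2^{r-1}$ in $\vartheta$. By the Sherman--Morrison formula, the double sum in (\ref{theta}) becomes $2t_1^2y^3(1+t_2y)^{-3}$, where $y=h_0\|X\|^2$. The function $\phi$ does not involve $t_1$. Hence
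\[
\cL^r\vartheta(\cP)=(-1)^{r-1}\,2^{-r}r!(r+1)!\,r(r+1)\,k\,h_0^{r+2}\,E\|X\|^{2r+4}+\cdots,
\]
where the omitted terms involve only moments of order at most $2r+3$. They are the same for the two laws.

For every $r$, it follows that $|\cL^r\vartheta(\cP)|\ge ckq^{r+2}$ for at least one law. For that law, (\ref{lead}) gives $|\nabla^rb_0|\ge c(kq)^{1/2}\rho_r$ when $n$ is large. If $\liminf\rho_r>0$, this is at least $c\omega$, and (i) follows from (\ref{cover}).

\emph{Step 4: proof of (ii).} For $W_{\rm c}$ we have $\phi=kq(q+2)$, which is constant. Sample $j$ adds to it $\sum_{a,b,c}\gamma_{abc}^2+\sum_c(\sum_a\gamma_{aac})^2$, where $\gamma$ is the array of standardized third moments of $\cQ_j$. At the standard normal law $\gamma$ vanishes, and $\gamma_{abc}$ has influence function
\[
x_ax_bx_c-\delta_{ab}x_c-\delta_{ac}x_b-\delta_{bc}x_a.
\]
By (\ref{gen}), if a functional vanishes at $\cP$, then $\cL$ applied to its square gives, at $\cP$, the variance of its influence function. The first sum therefore contributes $q(q+1)(q+2)$, in agreement with Mardia (1970). The second contributes $E\{\|G\|^2(\|G\|^2-q-2)^2\}=2q(q+2)$. By (\ref{lead}),
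\[
\nabla b_0=-kq(q+2)(q+3)n^{-2}\{1+o(1)\}.
\]
Along subsequences with $\rho_1$ bounded, (ii) follows from (\ref{cover}). Along those with $\rho_1\to\infty$, both sides of (ii) tend to one.

\emph{Step 5: proof of (iii).} Here (\ref{taylor}) is exact, with a linear term and one term $f$ of degree $2r+2$. So the argument of Section 6.2 gives (\ref{cover}) with $\omega=1$, under (A1) alone. Among partitions without singletons, the pairings have $\ell(\pi)=r+1$ and all others have $\ell(\pi)\ge r+2$. Starting from singletons, the coefficient of a pairing in $(p-I)^{r+1}$ is $(r+1)!\,n^{-r-1}\{1+O(n^{-1})\}$. The values $f_\pi(\cP)$ at pairings are positive, and by Wick's formula they sum to $E\|X_1\|^{2r+2}\ge d^{r+1}$. The other partitions contribute $O\{(d/n)^{r+2}\}$. Hence, for large $n$,
\[
|\nabla^rb_0|=n^{1/2}|\nabla^{r+1}\beta_0|\ge cn^{1/2}(d/n)^{r+1},
\]
and (iii) follows. \hfill$\square$

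\section{Further discussion}

\noindent 1. Beyond the $\chi^2$ range, an $F$ table cannot replace resampling. Let $X=(\epsilon,(1+\epsilon/2)^{1/2}G^\top)^\top$, where $\epsilon$ is a random sign independent of $G\sim N_{q-1}(0,I_{q-1})$. This vector has identity covariance. For $W_{\rm c}$, its value of (\ref{theta}) exceeds the normal value by at least $k(q-1)^2/4$. So under (A1), if $q\ge2$ and $\liminf\rho_0>0$, no nonrandom critical value is asymptotically correct for both populations.

\medskip\noindent 2. The number of Monte Carlo resamples need not depend on $d$ or $k$. The proof of Lemma 3 uses each conditional distribution function at only two points. It remains valid if each quantile in (\ref{iter}) is estimated from $B$ independent resamples, where $B\to\infty$ at any rate.

\medskip\noindent 3. We have treated additive correction of the critical value. We make no claim about correction of the nominal level (Beran, 1987). Beyond the range of the single bootstrap, that method would involve extreme quantiles.

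\medskip\noindent 4. Our coverage results concern the limit of $\alpha_r$, not its rate of convergence. For fixed $k$ and $d$, Edgeworth theory says more under Cram\'er's condition. In that case $\rho_1$ is of order $n^{-2}$, the classical coverage error. This suggests that $\alpha_r-\alpha=O(\rho_r)$ uniformly when $d\asymp q$, under a suitable uniform Cram\'er condition. We have not proved this. The case of $d$ proportional to $n$, and the weakest tail condition that could replace (A2), are also left open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bellio, R., Kosmidis, I., Salvan, A. and Sartori, N. (2023). Parametric bootstrap inference for stratified models with high-dimensional nuisance specifications. \textit{Statist. Sinica} \textbf{33}.

Beran, R. (1987). Prepivoting to reduce level error of confidence sets. \textit{Biometrika} \textbf{74}, 457--468.

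El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \textit{J. Mach. Learn. Res.} \textbf{19}.

Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. \textit{Ann. Appl. Probab.} \textbf{34}; arXiv:2009.00339.

Fisher, N.I., Hall, P., Jing, B.-Y. and Wood, A.T.A. (1996). Improved pivotal methods for constructing confidence regions with directional data. \textit{J. Amer. Statist. Assoc.} \textbf{91}, 1062--1070.

Fujikoshi, Y. (1997). An asymptotic expansion for the distribution of Hotelling's $T^2$-statistic under nonnormality. \textit{J. Multivariate Anal.} \textbf{61}, 187--193.

Hall, P. (1986). On the bootstrap and confidence intervals. \textit{Ann. Statist.} \textbf{14}, 1431--1452.

Hall, P. (1992). \textit{The Bootstrap and Edgeworth Expansion}. Springer.

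Hall, P. and Martin, M.A. (1988). On bootstrap resampling and iteration. \textit{Biometrika} \textbf{75}, 661--671.

James, G.S. (1954). Tests of linear hypotheses in univariate and multivariate analysis when the ratios of the population variances are unknown. \textit{Biometrika} \textbf{41}, 19--43.

Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. \textit{IEEE Trans. Inform. Theory} \textbf{66}, 4392--4418.

Kano, Y. (1995). An asymptotic expansion of the distribution of Hotelling's $T^2$-statistic under general distributions. \textit{Amer. J. Math. Management Sci.} \textbf{15}, 317--341.

Kingman, J.F.C. (1982). On the genealogy of large populations. \textit{J. Appl. Probab.} \textbf{19A}, 27--43.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. \textit{J. Eur. Math. Soc.} \textbf{23}, 765--843.

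Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \textit{Ann. Statist.} \textbf{50}, 2386--2415.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{57}, 351--386.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. \textit{Ann. Statist.} \textbf{17}, 382--400.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. \textit{Ann. Statist.} \textbf{21}, 255--285.

Mardia, K.V. (1970). Measures of multivariate skewness and kurtosis with applications. \textit{Biometrika} \textbf{57}, 519--530.

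Pan, G.M. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. \textit{Ann. Appl. Probab.} \textbf{21}, 1860--1910.

Sch\"afer, F. (2024). M\"obius inversion and the iterated bootstrap. arXiv:2408.05826.

Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge University Press.

Wood, A.T.A. (2025). A multivariate generalization of Hall's Theorem for Edgeworth expansions of bootstrap distributions. arXiv preprint.

Zhilova, M. (2020). Nonclassical Berry--Esseen inequalities and accuracy of the bootstrap. \textit{Ann. Statist.} \textbf{48}, 1922--1939.

}

\end{document}
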